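# EXACT GROWTH CONDITIONS FOR LIMIT VECTOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector variational inequalities with a continuous monotone cost mapping on a closed convex set $D\subseteq\mathbb R^n$, $n\ge2$, with nonempty interior. For each such set we determine, by an integral test, which concave growth rates of the norms of the scalarized mappings guarantee a solution. For mappings monotone on the whole space and bounded errors, the same test decides whether solutions of penalized approximations always stay bounded. Whenever the test fails, we construct a counterexample. If growth is required only of the largest scalarized norm and the polar cone is not a ray, then superlinear growth guarantees a solution, while linear growth does so on no unbounded set.

**Keywords:** Vector variational inequality; scalarization; penalty method; monotone mappings; coercivity conditions; integral test.

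## 1. Introduction

Let $D$ be a closed convex subset of $\mathbb R^n$, $n\ge 2$, with $0\in\operatorname{int}D$. The *variational inequality* for a mapping $H$ asks for a point $x^*\in D$ with

$$\text{(VI)}\qquad \langle H(x^*),y-x^*\rangle\ge0\quad\forall y\in D.$$

Given $G:\mathbb R^n\to L(\mathbb R^n,\mathbb R^m)$ and a convex cone $C\ne\mathbb R^m$ with nonempty interior, the *vector variational inequality* asks for $x^*\in D$ with

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D.$$

Bianchi, Konnov and Pini [4], building on [12], treated VVI with approximately known data by scalarization and penalization. They showed that cluster points of the penalized solutions solve VVI. To obtain cluster points in the monotone case, they required the norm of $G$ to grow superlinearly [4, Proposition 4.4], and used an inequality of Alber and Notik [2] (see also [1]).

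For a continuous monotone $H$ and $D=\mathbb R^n$, it is classical that $\|H(x)\|\to\infty$ already gives solvability [5, Chapter II]. On other sets the usual conditions concern the direction of $H$ as well as its size. Examples are coercivity [6] and the recession criterion of Crouzeix [7].

We determine how far a condition on the norm alone can be weakened. Call a concave function $R$ a *width* of $D$ if some curve outside $\operatorname{int}D$ follows a recession ray $\{td\}$ at distance at most $R(t)$. We prove that a concave growth rate $\varphi$, imposed on the scalarizations of a continuous monotone $G$, guarantees solvability if and only if

$$\int^{\infty}R'(t)\varphi'(t)\,dt=+\infty\quad\text{for every width }R\text{ of }D.$$

On a paraboloid, for instance, growth $\sqrt t/\log t$ suffices, while $\sqrt t/(\log t)^{1+\varepsilon}$ fails even for gradients of convex functions. Linear growth suffices exactly on the continuous sets of Gale and Klee [9]. For gradients, $t/\log t$ suffices on every set. We know of no earlier result giving the threshold as a function of the feasible set.

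Section 2 fixes the setting and reduces the question to monotone mappings with values in a half-space. Section 3 bounds the growth of such mappings and constructs the matching examples. Section 4 derives the consequences for VVI.

## 2. Preliminary results

Throughout, $G$ is continuous. As in [4], set $C^*=\{q:\langle q,p\rangle\ge0\ \forall p\in C\}$, let $P(C^*)$ be the convex hull of the unit vectors of $C^*$, and put

$$G_q(x)=G^\top(x)q,\qquad F(x)=\{G_q(x):q\in P(C^*)\}.$$

The set $P(C^*)$ is compact, and its elements are positive on $\operatorname{int}C$. Hence a solution of VI for $G_q$, $q\in P(C^*)$, solves VVI. We call $G$ *$C$-monotone* if all these $G_q$ are monotone, and *potential* if it is the Jacobian of a mapping $\mathbb R^n\to\mathbb R^m$.

Let $D=V\cap W$ with $V,W$ closed and convex, and define $F^k$ like $F$ from approximate data $G^k,C_k$. The penalized problem of [4] is to find $x_k\in V_k$ and $f_k\in F^k(x_k)$ with

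$$(\text{GMVI}_k)\qquad\langle f_k,y-x_k\rangle+\tau_k(P_k(y)-P_k(x_k))\ge0\quad\forall y\in V_k.$$

Here $V_k$ is closed and convex, $P_k\ge0$ is convex, and $\tau_k\to+\infty$. We use the following assumptions.

**(A)** *If, along a subsequence, $z_k\in V_k$, $z_k\to z$ and $P_k(z_k)\to0$, then $z\in D$. Every point of $D$ is a limit of points $v_k\in V_k$ with $P_k(v_k)=0$ for large $k$.*

**(B)** *If, along a subsequence, $z_k\in V_k$ and $\|z_k\|\to\infty$, then $\sup_{f\in F^k(z_k)}\operatorname{dist}(f,F(z_k))$ is bounded along it.*

These follow from **A1**, **A2** and **B**-iii of [4], read along subsequences.

Denote by $D_\infty$ the recession cone of $D$ and by $N_D$ its normal cone. The first lemma is the usual recession argument (cf. [7]).

**Lemma 2.1.**

i. *If $H$ is continuous and monotone on $D$ and VI has no solution, then $\langle H(\cdot),d\rangle\le0$ on $D$ for some unit $d\in D_\infty$.*

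ii. *Let $G$ be $C$-monotone on $\mathbb R^n$, and let* **A** *and* **B** *hold. If a sequence of solutions of* GMVI$_k$ *is unbounded, then $\sup_D\langle G_q(\cdot),d\rangle<\infty$ for some $q\in P(C^*)$ and some unit $d\in D_\infty$.*

Proof: i. By [10], the problem on $D\cap\overline{B(0,k)}$ has a solution $x_k$. Its norm is $k$, since otherwise it would solve VI. For $y\in D$ and $k\ge\|y\|$, monotonicity gives $\langle H(y),y-x_k\rangle\ge0$. Take for $d$ a cluster point of $x_k/k$.

ii. Along a subsequence, $\|x_k\|\to\infty$, $x_k/\|x_k\|\to d$, and $f_k=G_{q_k}(x_k)+e_k$ with $q_k\to q$ in $P(C^*)$ and $\|e_k\|\le M$. For $y\in D$, take $v_k\to y$ as in **A**. For large $k$,

$$0\le\tau_kP_k(x_k)\le\langle f_k,v_k-x_k\rangle\le\langle G_{q_k}(v_k)+e_k,v_k-x_k\rangle.$$

Dividing by $\|x_k\|$ gives $\langle G_q(y),d\rangle\le M$ and $P_k(x_k)/\|x_k\|\to0$. For $t>0$, the points $z_k=v_k+t(x_k-v_k)/\|x_k\|$ eventually lie in $V_k$, and $P_k(z_k)\to0$ by convexity. Thus their limit $y+td$ lies in $D$. □

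Let $\mathcal F$ be the class of Lipschitz, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$. An unbounded $\varphi\in\mathcal F$ is called a *rate*; it is strictly increasing. Formulas for particular rates are meant for large $t$. We say that $H$ has *growth $\varphi$* if

$$\liminf_{x\in D,\ \|x\|\to\infty}\frac{\|H(x)\|}{\varphi(\|x\|)}>0,$$

and that $G$ has growth $\varphi$ if every $G_q$, $q\in P(C^*)$, does. For $R,\varphi\in\mathcal F$ and $\sigma>0$, set

$$I(R,\varphi)=\int_0^\infty R'(t)\varphi'(t)\,dt,\qquad \ell_\sigma(t)=\min\{1,t/\sigma\}.$$

Note that $I(\ell_\sigma,\varphi)=\varphi(\sigma)/\sigma$. The next fact is a form of Hardy's lemma [3, Chapter 2].

**Lemma 2.2.** *Let $R,S,\varphi\in\mathcal F$. If $S\le R$, then $I(S,\varphi)\le I(R,\varphi)$. In particular,*

$$R(t)\varphi(t)/t\le I(R,\varphi)\quad\forall t>0.\tag{2.1}$$

Proof: For $a>0$, the set where the right derivative of $\varphi$ exceeds $a$ is an interval from $0$ to some $t_a\in[0,\infty]$. By Fubini's theorem, $I(R,\varphi)=\int_0^\infty R(t_a)\,da$, which is monotone in $R$. For (2.1), take $S=R(t)\ell_t$. □

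Given a unit $d\in D_\infty$, we write points as $td+y$ with $y\in d^\perp$, and denote by $H^\perp$ the component of $H$ in $d^\perp$. Put

$$D_t=\{y\in d^\perp:td+y\in D\},\qquad w(t,z)=\sup_{y\in D_t}\langle y,z\rangle,$$

$$r_d(t)=\inf\{\|y\|:y\in d^\perp,\ td+y\notin\operatorname{int}D\}.$$

We have $td\in\operatorname{int}D$ for $t\ge0$, and

$$D_s\subseteq D_t\quad(s\le t),\qquad D_t\subseteq(t/s)D_s\quad(0<s\le t).\tag{2.2}$$

Thus, for $t>0$, the function $r_d(t)\in(0,\infty]$ is nondecreasing and $r_d(t)/t$ is nonincreasing.

**Definition 2.3.** A function $R\in\mathcal F$ is a *width of $D$ along $d$* if there are $t_0>0$ and a continuous $y:[t_0,\infty)\to d^\perp$ such that

$$td+y(t)\notin\operatorname{int}D,\qquad\|y(t)\|\le R(t)\qquad\forall t\ge t_0.$$

A *width of $D$* is a width along some unit $d\in D_\infty$.

**Lemma 2.4.** *Let $t$ range over an interval in $(0,\infty)$. Let $A_t:D_t\to d^\perp$ be strictly monotone and jointly continuous in $(t,y)$. Suppose that $\langle A_t(y),y\rangle>0$ for $\|y\|>b(t)$, where $b\ge 0$ is locally bounded. Then the variational inequality for $A_t$ on $D_t$ has a unique solution $y_t$, which is continuous in $t$.*

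Proof: Solve the problem on $D_t\cap\overline{B(0,b(t)+1)}$. Testing with $0$ gives $\|y_t\|\le b(t)$, so $y_t$ solves it on $D_t$. Strict monotonicity gives uniqueness. If $y\in D_t$, then $\min\{1,s/t\}y\in D_s$ by (2.2). Hence every cluster point of $y_s$ as $s\to t$ solves the problem at $t$, and so equals $y_t$. □

**Lemma 2.5.** *If $R$ is a width along $d$, there is a continuous path of unit vectors $u(t)\in d^\perp$ with $w(t,u(t))\le2R(t)$ for $t\ge t_0$. If $R$ is bounded, then $\sup_{x\in D}\langle x,u\rangle<\infty$ for some unit $u\in d^\perp$.*

Proof: Since $td\in\operatorname{int}D$, we have $2y(t)\notin D_t$. The projection $\eta(t)$ of $2y(t)$ onto $D_t$ is continuous by Lemma 2.4. Let $u(t)$ be the direction of $2y(t)-\eta(t)$. Then $w(t,u(t))=\langle\eta(t),u(t)\rangle\le2R(t)$. If $R$ is bounded, take a cluster point of $u(t)$ as $t\to\infty$ and use the first inclusion in (2.2). □

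## 3. Growth of monotone mappings with values in a half-space

In this section $d\in D_\infty$ is a unit vector and $\varphi$ is a rate. We first show that a growing monotone mapping with values in a half-space produces a small width.

**Theorem 3.1.** *Let $H$ be continuous and monotone on $D$, with growth $\varphi$ and $\sup_D\langle H(\cdot),d\rangle<\infty$. Then*

i. *$D$ has a width $R$ along $d$ with $I(R,\varphi)<\infty$;*

ii. *if $H$ is a gradient, then also $\int_1^\infty r_d(t)\varphi'(t)\,t^{-1}dt<\infty$.*

Proof: After subtracting $H(0)$ and scaling, we may assume that $H(0)=0$, that $\langle H(\cdot),d\rangle\le M$ on $D$, and that $\|H(x)\|\ge2\varphi(\|x\|)$ for large $x\in D$. On $d^\perp$ put $\nu(y)=\sqrt{1+\|y\|^2}-1$, and for $t>0$ define

$$A_t(y)=H^\perp(td+y)+\varphi(t)\nabla\nu(y).$$

This mapping is strictly monotone on $D_t$. Since $\langle H(x),x\rangle\ge0$ on $D$,

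$$\langle A_t(y),y\rangle\ge\varphi(t)\nu(y)-Mt.$$

Lemma 2.4 gives a continuous path of solutions $y_t$. Set $x_t=td+y_t$ and $\rho(t)=\nu(y_t)$.

Suppose that $x_t\in\operatorname{int}D$. Then $H^\perp(x_t)=-\varphi(t)\nabla\nu(y_t)$, and so $0\le\langle H(x_t),x_t\rangle\le t\langle H(x_t),d\rangle$. This gives $\|H(x_t)\|\le M+\varphi(t)$, which is impossible for large $t$. Therefore

$$x_t\notin\operatorname{int}D\quad\text{for all large }t.\tag{3.1}$$

The hyperplane $td+d^\perp$ meets $\operatorname{int}D$. By the sum rule for normal cones [14, Corollary 23.8.1], there is $n_t\in N_D(x_t)$ whose component in $d^\perp$ is $-A_t(y_t)$. As $d\in D_\infty$, we have $\langle n_t,d\rangle\le0$. Consequently

$$H(x_t)+n_t=g_td-\varphi(t)\nabla\nu(y_t),\qquad g_t\le M.$$

This also holds at $t=0$ with $x_0=y_0=n_0=0$ and $g_0=0$. For $0\le s<t$, monotonicity of $H+N_D$ and convexity of $\nu$ yield

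$$\begin{aligned}(g_t-g_s)(t-s)&\ge\langle\varphi(t)\nabla\nu(y_t)-\varphi(s)\nabla\nu(y_s),y_t-y_s\rangle\\&\ge(\varphi(t)-\varphi(s))(\rho(t)-\rho(s)).\end{aligned}\tag{3.2}$$

For a finite $Q\subset[1,\infty)$, let $R_Q$ be the least concave nondecreasing function on $[0,\infty)$ that majorizes $\rho$ on $Q\cup\{0\}$. It interpolates $\rho$ linearly between certain points $0=s_0<\dots<s_N$ of $Q\cup\{0\}$, and is constant afterwards. By (3.2),

$$I(R_Q,\varphi)=\sum_{i=1}^N\frac{(\rho(s_i)-\rho(s_{i-1}))(\varphi(s_i)-\varphi(s_{i-1}))}{s_i-s_{i-1}}\le g_{s_N}\le M.$$

Hence $R_Q(t)\le Mt/\varphi(t)$ by (2.1).

Let $Q$ increase to a countable dense subset of $[1,\infty)$. The functions $R_Q$ are linear on $[0,1]$, so they increase to some $R_*\in\mathcal F$. By continuity, $R_*\ge\rho$ on $[1,\infty)$. By concavity, their derivatives converge almost everywhere, and Fatou's lemma gives $I(R_*,\varphi)\le M$. Since $\|y_t\|\le\rho(t)+1$, (3.1) shows that $R=R_*+\ell_1$ is a width. This proves i.

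For ii, let $H=\nabla f$ with $f(0)=0$. Then $f$ is convex and nonnegative on $D$, and $y_t$ minimizes $f(td+\cdot)+\varphi(t)\nu$ on $D_t$. Write the minimum as $t\mu(t)$, so that $0\le\mu(t)\le f(td)/t\le M$. For $0<s<t$, testing with $(s/t)y_t\in D_s$ gives

$$\mu(s)\le\frac{f(x_t)+\varphi(s)\rho(t)}t=\mu(t)-\frac{\rho(t)}t(\varphi(t)-\varphi(s)).$$

Summing over fine partitions, we obtain $\int_1^\infty\rho(t)\varphi'(t)t^{-1}dt\le M$. For large $t$, (3.1) gives $\|y_t\|\ge r_d(t)\ge r_d(1)>0$. Hence $\rho(t)$ is at least a fixed positive multiple of $r_d(t)$, and ii follows. □

For the converse we need the path of Lemma 2.5, which may turn arbitrarily fast. The next lemma replaces it by one that turns only on sparse intervals. The sequence $\{t_j\}$ is the standard discretization of a concave function from interpolation theory (see [11]). Below, $c$ denotes constants independent of $t$.

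**Lemma 3.2.** *Let $R\in\mathcal F$ be unbounded, with $I(R,\varphi)<\infty$. Let $u(t)\in d^\perp$ be a continuous path of unit vectors with $w(t,u(t))\le R(t)$ for $t\ge t_0>0$. Then there are numbers $t_j$, with $t_{j+1}\ge4t_j$, and a smooth $z:[t_1,\infty)\to d^\perp$ such that*

i. *$1/3\le\|z(t)\|\le1$ and $w(t,z(t))\le4R(t)$;*

ii. *$z'$ vanishes outside $T=\bigcup_{j\ge1}[t_j,2t_j]$, and $\|z^{(i)}(t)\|\le ct^{-i}$ for $i=1,2$;*

iii. *$\sum_jR(t_j)\varphi(t_j)/t_j<\infty$.*

Proof: By (2.1), $R(t)/t\to0$. Starting from $t_0$, let $t_{j+1}$ be the least $t$ such that

$$R(t)\ge2R(t_j)\quad\text{and}\quad R(t)/t\le R(t_j)/(2t_j).\tag{3.3}$$

Then $t_{j+1}\ge4t_j$, and one of the two inequalities is an equality. Summing geometric series over $t_j\le t$ and over $t_j>t$ gives $\sum_jR(t_j)\ell_{t_j}(t)\le4R(t)$. Lemma 2.2 now gives iii.

Set $\omega(t,z)=w(t,z)/R(t)$, which is convex in $z$. For $0<s\le t$, (2.2) gives

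$$\omega(s,z)\le\frac{R(t)}{R(s)}\,\omega(t,z),\qquad\omega(t,z)\le\frac{R(s)/s}{R(t)/t}\,\omega(s,z).\tag{3.4}$$

Let $t_j\le s\le t\le t_{j+1}$. If the first inequality in (3.3) is an equality, then $\omega(s,u(t))\le2$, and we put $s_j=t_{j+1}$. Otherwise $\omega(t,u(s))\le2$, and we put $s_j=t_j$. With $u_j=u(s_j)$, in all cases

$$\omega(t,u_j)\le2\ \text{ for }t\in[t_j,t_{j+1}],\qquad\omega(t_j,u(s))\le2\ \text{ for }s\in[s_{j-1},s_j].\tag{3.5}$$

For $j\ge1$, the arc $u([s_{j-1},s_j])$ contains a vector $b_j$ whose products with $u_{j-1}$ and $u_j$ are both at least $-1/\sqrt2$. Indeed, if $\langle u_{j-1},u_j\rangle\ge0$, take $b_j=u_j$. Otherwise use continuity to choose $b_j\perp u_{j-1}-u_j$. Both products then equal $\langle b_j,u_{j-1}+u_j\rangle/2\ge-1/\sqrt2$.

On the broken line through $u_{j-1},b_j,u_j$, the squared norm is therefore at least $(1-1/\sqrt2)/2>1/9$. On this line $\omega(t_j,\cdot)\le2$ by (3.5), and so $\omega(t,\cdot)\le4$ for $t\in[t_j,2t_j]$ by (3.4).

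Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\in[t_j,t_{j+1}]$, set

$$z(t)=u_{j-1}+\chi(2t/t_j-2)(b_j-u_{j-1})+\chi(2t/t_j-3)(u_j-b_j).$$

This path traverses the broken line during $[t_j,2t_j]$ and then stays at $u_j$. It satisfies i and ii. □

**Theorem 3.3.** *Let $R$ be a width of $D$ along $d$.*

i. *If $I(R,\varphi)<\infty$, there is a continuous monotone $H:\mathbb R^n\to\mathbb R^n$ with growth $\varphi$ such that $\langle H(\cdot),d\rangle\le-1$ on $D$.*

ii. *If $\int_1^\infty R(t)\varphi(t)t^{-2}dt<\infty$, there is such an $H$ which is the gradient of a convex function.*

Proof: *Step 1: reductions.* Suppose that $R$ is bounded in case i. By Lemma 2.5, $\langle x,u\rangle\le b$ on $D$ for some number $b$ and some unit $u\perp d$. Let $x''$ be the component of $x$ orthogonal to $d$ and $u$, and put

$$H(x)=(\langle x,u\rangle-b-1)d-\langle x,d\rangle u+x''.$$

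This is a monotone linear isometry plus a constant. Since $\varphi$ is Lipschitz, it has all the required properties.

If $R$ is bounded in case ii, then $\int_1^\infty\varphi\, t^{-2}dt<\infty$. Choose $\sigma_j\ge2^j$ with $\int_1^\infty\ell_{\sigma_j}\varphi\,t^{-2}dt\le2^{-j}$, and add $\sum_j\ell_{\sigma_j}$ to $R$. Thus in both cases we may assume $R$ unbounded. In both cases $I(R,\varphi)<\infty$, because $R'\varphi'\le R\varphi/t^2$.

Next replace each $S\in\{R,\varphi\}$ by $\int S(ts)\psi(s)\,ds$, where $\psi$ is a smooth probability density supported in $[1,2]$. The new function belongs to $\mathcal F$ and lies between $S$ and $2S$, so the hypotheses and conclusions are unaffected. We may therefore assume that $R$ and $\varphi$ are smooth on $(0,\infty)$, with $|S^{(i)}|\le cS/t^i$ for $i=1,2$.

After doubling $R$, Lemmas 2.5 and 3.2 provide $z$. Set

$$v(t)=\varphi(t)z(t),\qquad\Lambda=44,\qquad E=\{td+y:t\ge t_1,\ y\in d^\perp,\ \|y\|\le\Lambda R(t)\}.$$

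The set $E$ is closed and convex, $d\in E_\infty$, and $\|v^{(i)}\|\le c\varphi/t^i$ for $i=1,2$.

*Step 2: a mapping on $E$.* We construct a continuous monotone $H_0$ on $E$ such that, for some $M$ and some function $a$,

$$\langle H_0(\cdot),d\rangle\le M,\qquad H_0^\perp(td+y)=a(t)y-v(t),\qquad0\le a\le\frac{\varphi}{6\Lambda R}.\tag{3.6}$$

In case i, we have $\|v''\|\le-\varphi''+c\varphi t^{-2}\mathbf 1_T$. Integrating by parts, and using that $R/t$ and $\varphi/t$ are nonincreasing, we get

$$\int_{t_1}^\infty R\|v''\|\,dt\le R(t_1)\varphi'(t_1)+I(R,\varphi)+c\sum_j\frac{R(t_j)\varphi(t_j)}{t_j}<\infty.$$

Take $a=0$ and

$$H_0(td+y)=\Big(\Lambda\int_{t_1}^tR\|v''\|\,ds+\langle v'(t),y\rangle\Big)d-v(t).$$

The symmetric part of its Jacobian is $(\Lambda R\|v''\|+\langle v'',y\rangle)\,dd^\top$, which is positive semidefinite on $E$. Also $|\langle v',y\rangle|\le cR\varphi/t$ is bounded by (2.1). Thus (3.6) holds.

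In case ii, take $a=\varphi/(6\Lambda R)$, so that $|a^{(i)}|\le ca/t^i$. Let $H_0=\nabla f_0$, where

$$f_0(td+y)=K(t)-\langle v(t),y\rangle+\tfrac12a(t)\|y\|^2,\qquad K''=c_1R\varphi/t^2.$$

Completing the square in $\eta$, we see that the second derivative of $f_0$ in a direction $\xi d+\eta$ is at least

$$\Big(K''-\|v''\|\|y\|-\tfrac12|a''|\|y\|^2-\frac{\|a'y-v'\|^2}a\Big)\xi^2.$$

On $E$ each subtracted term is at most $cR\varphi/t^2$. Hence $f_0$ is convex on $E$ for large $c_1$. The function $K'$ is bounded by hypothesis, and the other terms of $\partial_tf_0$ are $O(R\varphi/t)$. Again (3.6) holds.

*Step 3: a mapping on $\mathbb R^n$.* We use a parallel sum (cf. [13]). Define

$$\Theta(\xi)=\varphi(R^{-1}(\|\xi\|))\,\xi/\|\xi\|,\qquad\Theta(0)=0.$$

This is the continuous gradient of a strictly convex even function $\theta$, and $\|\Theta(\xi)\|\to\infty$ as $\|\xi\|\to\infty$.

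For $x\in\mathbb R^n$, consider the variational inequality on $E$ for the strictly monotone mapping $e\mapsto H_0(e)+\Theta(e-x)$. For fixed $e_0\in E$, the product of this mapping with $e-e_0$ is at least

$$\|\Theta(e-x)\|\,(\|e-x\|-\|x-e_0\|)-\|H_0(e_0)\|\,\|e-e_0\|.$$

This is positive for large $\|e\|$, uniformly for bounded $x$. As in Lemma 2.4, there is a unique solution $\pi(x)$, continuous in $x$. Put

$$H(x)=\Theta(x-\pi(x))\in H_0(\pi(x))+N_E(\pi(x)).\tag{3.7}$$

Splitting $x=\pi(x)+(x-\pi(x))$ and using the monotonicity of $H_0+N_E$ and of $\Theta$, we see that $H$ is monotone. Since $d\in E_\infty$, we have $\langle H(\cdot),d\rangle\le M$.

In case ii, the convex function $f=\min_{e\in E}(f_0(e)+\theta(\cdot-e))$ is touched from above at $x$ by $f_0(\pi(x))+\theta(\cdot-\pi(x))$. Hence $H=\nabla f$.

*Step 4: growth on $D$.* Suppose that $x_k\in D$, $\|x_k\|\to\infty$ and $\|H(x_k)\|=o(\varphi(\|x_k\|))$. Write $x_k=\alpha_kd+y_k$ and $\pi(x_k)=\beta_kd+y_k'$. By (3.7), for large $k$,

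$$\|x_k-\pi(x_k)\|\le R(\|x_k\|)=o(\|x_k\|).\tag{3.8}$$

Since $\|y_k'\|\le\Lambda R(\beta_k)$ and $R(t)=o(t)$, it follows that $\alpha_k\sim\beta_k\sim\|x_k\|$. The sections of $E$ are balls, so (3.6) and (3.7) give

$$(a(\beta_k)+\lambda_k)y_k'-v(\beta_k)=H^\perp(x_k)=o(\varphi(\beta_k)),$$

where $\lambda_k\ge0$, and $\lambda_k=0$ unless $\|y_k'\|=\Lambda R(\beta_k)$.

Now $\|v(\beta_k)\|\ge\varphi(\beta_k)/3$, while $\|a(\beta_k)y_k'\|\le\varphi(\beta_k)/6$. Thus $\lambda_k>0$ eventually, and the angle between $y_k'$ and $z(\beta_k)$ tends to zero. For large $k$ we obtain

$$\langle y_k',z(\beta_k)\rangle\ge\Lambda R(\beta_k)/4=11R(\beta_k).$$

On the other hand, $y_k\in D_{2\beta_k}\subseteq2D_{\beta_k}$, so $\langle y_k,z(\beta_k)\rangle\le8R(\beta_k)$ by Lemma 3.2-i. By (3.8), $\|y_k-y_k'\|\le R(2\beta_k)\le2R(\beta_k)$. Hence $\langle y_k',z(\beta_k)\rangle\le10R(\beta_k)$, a contradiction.

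Therefore $H$ has growth $\varphi$, and $H-(M+1)d$ is the required mapping. □

## 4. Existence results

We can now state the exact condition.

**Theorem 4.1.** *For given $D$, $C$ and a rate $\varphi$, the following are equivalent:*

(a) *$I(R,\varphi)=+\infty$ for every width $R$ of $D$;*

(b) *VVI has a solution for every continuous $G$ that is $C$-monotone on $D$ and has growth $\varphi$;*

(c) *for every continuous $G$ that is $C$-monotone on $\mathbb R^n$ and has growth $\varphi$, and all approximations satisfying* **A** *and* **B**, *every sequence of solutions of* GMVI$_k$ *is bounded.*

*If* (a) *fails, one mapping $G$ violates both* (b) *and* (c), *with $G^k=G$ and $C_k=C$.*

Proof: If (b) or (c) fails, Lemma 2.1 gives $q$ and $d$ with $\sup_D\langle G_q(\cdot),d\rangle<\infty$. By Theorem 3.1-i, (a) fails.

Conversely, suppose that (a) fails. Take $H$ from Theorem 3.3-i and $\gamma\in\operatorname{int}C$, and set $G(x)=\gamma H(x)^\top$. Each $G_q=\langle\gamma,q\rangle H$ is monotone on $\mathbb R^n$ and has growth $\varphi$. Since $G(x)d\in-\operatorname{int}C$ for all $x\in D$, VVI has no solution.

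Take $V=D$, $W=\mathbb R^n$, $V_k=D\cap\overline{B(0,k)}$, $P_k=0$, $G^k=G$ and $C_k=C$. Then **A** and **B** hold, and each GMVI$_k$ is solvable by [10]. All its solutions have norm $k$, because $\langle H(\cdot),d\rangle<0$ on $D$. □

Under the further assumptions of [4, Theorem 3.4], the cluster points supplied by (c) solve VVI. We next identify the two extreme cases of the test.

**Corollary 4.2.**

i. *The rate $\varphi(t)=t$ satisfies* (a) *if and only if $D+\mathbb Rd=\mathbb R^n$ for every unit $d\in D_\infty$.*

ii. *All rates satisfy* (a) *if and only if $D$ is bounded or $D=\mathbb R^n$.*

The condition in i describes the continuous sets of [9], that is, those with no boundary ray and no asymptote.

Proof: i. Here $I(R,\varphi)=\sup R$. If $D+\mathbb Rd\ne\mathbb R^n$, a line parallel to $d$ misses $D$ and gives a bounded width. The converse follows from Lemma 2.5.

ii. Bounded sets and $\mathbb R^n$ have no widths. For any other $D$, the cone $D_\infty$ has a unit boundary vector $d$, since $n\ge2$. Choose a unit $u\perp d$ with $\langle u,\cdot\rangle\le0$ on $D_\infty$.

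The function $\varrho(t)=\max\{s:su\in D_t\}$ is finite, concave and nondecreasing. It is $o(t)$, because $d+su\notin D_\infty$ for $s>0$. Hence $R(t)=\min\{\varrho(1)t,\varrho(t)\}$ is a width with $R(t)=o(t)$. Choose $\sigma_j\ge2^j$ with $R(\sigma_j)/\sigma_j\le2^{-j}$. Then $\varphi=\sum_j\ell_{\sigma_j}$ is a rate with $I(R,\varphi)<\infty$. □

For semialgebraic sets the test is explicit, and the potential case can also be decided. We use three standard facts [8]. Semialgebraic set-valued maps with nonempty values have semialgebraic selections. A semialgebraic function of one variable is continuous for large $t$. If positive, it is asymptotic to a multiple of a power of $t$.

Thus, for semialgebraic $D$, either $r_d(t)\sim ct^{\alpha_d}$ with $\alpha_d\in[0,1]$, or $r_d\equiv\infty$. In the latter case we put $\alpha_d=1$.

**Corollary 4.3.** *Consider the condition*

$$\int_1^\infty t^{\alpha_d-1}\varphi'(t)\,dt=+\infty\quad\text{for every unit }d\in D_\infty.\tag{4.1}$$

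i. *If $D$ is semialgebraic,* (a) *holds if and only if* (4.1) *holds and all $\alpha_d$ are positive.*

ii. *If $D$ is semialgebraic, each of* (b) *and* (c), *restricted to potential $G$, is equivalent to* (4.1).

iii. *For arbitrary $D$,* (b) *and* (c) *hold for potential $G$ whenever $\int_1^\infty\varphi'(t)t^{-1}dt=+\infty$.*

Proof: If $r_d\equiv\infty$, there is no width along $d$, and the integral in (4.1) diverges. Otherwise, a semialgebraic selection of points attaining $r_d(t)$ shows that a multiple of $R_d(t)=\min\{t,t^{\alpha_d}\}$ is a width. Every width along $d$ dominates a positive multiple of $R_d$. Since

$$I(R_d,\varphi)=\varphi(1)+\alpha_d\int_1^\infty t^{\alpha_d-1}\varphi'(t)\,dt,$$

where the last term is absent if $\alpha_d=0$, Lemma 2.2 gives i.

Lemma 2.1 and Theorem 3.1-ii give iii and the sufficiency in ii. If the integral in (4.1) converges for some $d$, then $\alpha_d<1$, and $\int_1^\infty t^{\alpha_d-2}\varphi\,dt<\infty$ by Fubini's theorem. Theorem 3.3-ii then makes the counterexample of Theorem 4.1 potential. □

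**Remark 4.4.** Let $D=\{(x_1,x'):x_1\ge\|x'\|^p-1\}$ with $p>1$ rational. Its only recession direction has $\alpha_d=1/p$. The rate $t^{1-1/p}(\log t)^{-\delta}$ is therefore sufficient exactly when $\delta\le1$, both for general and for potential $C$-monotone mappings.

An unbounded polyhedron other than $\mathbb R^n$ has a ray in its boundary, so some $\alpha_d$ vanishes. There even linear growth is insufficient for general $C$-monotone mappings. For potential ones, $t(\log t)^{-\delta}$ with $\delta\ge0$ is sufficient exactly when $\delta\le1$.

Condition **B′**-ii of [4] is stated for the largest scalarized norm,

$$\|G(x)\|_C=\max_{q\in P(C^*)}\|G_q(x)\|.$$

If $C^*$ is a ray, as for scalar and lexicographic problems, this is the norm already studied. For all other cones, the shape of an unbounded set does not lower the threshold.

**Proposition 4.5.** *Suppose that $D$ is unbounded and $C^*$ is not a ray.*

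i. *If $G$ is continuous and $C$-monotone on $D$, and $\|G(x)\|_C/\|x\|\to\infty$ as $\|x\|\to\infty$ in $D$, then VVI has a solution.*

ii. *For every $\beta>0$ there is a continuous $G$, $C$-monotone on $\mathbb R^n$, such that $\|G(x)\|_C\ge\beta\|x\|$ on $\mathbb R^n$ and VVI has no solution.*

Proof: i. Take a unit $\bar q$ in the relative interior of $C^*$, and $\kappa>0$ with $\kappa\bar q-q\in C^*$ for all $q\in P(C^*)$. If VVI has no solution, Lemma 2.1-i gives $d$ with $\langle G_{\bar q}(\cdot),d\rangle\le0$ on $D$. Monotonicity of $G_{\kappa\bar q-q}$ gives, uniformly in $q$ and $t>0$,

$$\langle G_q(td),d\rangle\le-\langle G_{\kappa\bar q-q}(0),d\rangle\le M.$$

We now argue as in [2]. Let $\overline{B(0,\varepsilon)}\subset D$, and let $\|G\|_C\le L$ on this ball. Monotonicity between $td$ and the points of the ball gives

$$\varepsilon\|G_q(td)\|\le Mt+L(t+\varepsilon),$$

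which contradicts superlinear growth.

ii. Choose orthonormal coordinates $x=(t,s,x'')$ whose first basis vector is some $d\in D_\infty$. Define

$$H_1(x)=\big(\min\{s-e^{-t},0\}-1,\ \log\max\{e^{-t},s\},\ x''\big).$$

This mapping is locally Lipschitz. The symmetric part of its Jacobian is $\operatorname{diag}(e^{-t},0,\mathrm{Id})$ for $s<e^{-t}$, and $\operatorname{diag}(0,1/s,\mathrm{Id})$ for $s>e^{-t}$. Hence it is monotone. Also $\|H_1(x)\|\ge\|x\|$ for $s\le0$.

Let $H_2=\Sigma\circ H_1\circ\Sigma$, where $\Sigma$ is the reflection $s\mapsto-s$. Then $H_2$ is monotone, and everywhere

$$\langle H_i(x),d\rangle\le-1,\qquad\max_i\|H_i(x)\|\ge\|x\|.$$

Take linearly independent unit vectors $q_1,q_2\in C^*$. Since $\operatorname{int}C$ is open, it contains $\gamma_1,\gamma_2$ for which the matrix $(\langle\gamma_i,q_j\rangle)$ is nonsingular. The mapping $G=\gamma_1H_1^\top+\gamma_2H_2^\top$ is $C$-monotone, and $G(x)d\in-\operatorname{int}C$. So VVI has no solution. Both $H_i$ are fixed linear combinations of $G_{q_1}$ and $G_{q_2}$, so a large multiple of $G$ has the required growth. □

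**Remark 4.6.** Two hypotheses of Theorem 4.1(c) differ from those of [4, Proposition 4.4], for the following reasons.

i. Monotonicity on $D$ alone, as stated there, does not bound the penalized solutions. Take $m=1$, $C=\mathbb R_+$, $V_k=V=\mathbb R^n$, and let $D=W$ be the unit ball, with projection $\Pi$. Put $P_k=\frac12\operatorname{dist}(\cdot,D)^2$, and use the exact cost mapping $-\operatorname{dist}(x,D)^2(x-\Pi x)$. It vanishes on $D$ and grows cubically, yet every point at distance $\sqrt{\tau_k}$ from $D$ solves GMVI$_k$.

ii. Condition **B′**-iii of [4] bounds all distances between points of $F^k(z_k)$ and points of $F(z_k)$, and so bounds $\operatorname{diam}F(z_k)$. Suppose that $C^*$ is not a ray. Then $P(C^*)$ contains both $q=(q_1+q_2)/2$ and $q/\|q\|$, with $q_1,q_2$ as above, so its affine hull is the span of $C^*$. Consequently $\operatorname{diam}F(x)\ge c\|G(x)\|_C$ for some $c>0$. Under **A**, conditions **B′**-ii and **B′**-iii are therefore incompatible on unbounded sets for such cones. Assumption **B** is always satisfied by exact data.
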